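# When Kernel Sums of Squares Are Exact: Isotropic and Dot-Product Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Sum-of-Squares (SoS) estimator replaces the constraint $f\ge0$ in the reproducing kernel Hilbert space (RKHS) of $K^2$ by the requirement that $f$ be a sum of squares from the RKHS of $K$. We call $K$ *exact* if these sums are dense, in RKHS norm, among the nonnegative functions. Equivalently, the replacement never changes the optimal value of a regularized learning problem. We characterize exactness in three settings. On a compact subset of $\mathbb R^d$ with nonempty interior, $d\ge2$, a continuous universal isotropic kernel is exact if and only if the spectral density $q$ of $K^2$ satisfies $\int_1^\infty r^{-2}\log q(r)\,dr>-\infty$. On all of $\mathbb R^d$, $d\ge3$, an isotropic kernel with a spectral density is exact if and only if its spectrum does not have radial gaps of a fixed width at bounded spacing. On $\mathbb R^d$, $d\ge2$, a kernel $\kappa(x\cdot y)$, with $\kappa$ entire and all Taylor coefficients positive, is exact if and only if $\int_1^\infty r^{-2}\log\kappa(r^2)\,dr=\infty$. The last criterion also gives a converse to Lasserre's perturbation theorem. We end with consequences for learning rates and with examples.

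## 1 Introduction

This paper asks what is lost when positivity is enforced through sums of squares. Bagnell and Farahmand [1] proposed to learn a nonnegative function by minimizing a convex loss, penalized by the RKHS norm of $K^2$, over sums of squares from the RKHS of $K$. They asked how well this cone approximates the nonnegative functions and what statistical guarantees the estimator has. Their estimator depends on the cone only through its closure in the penalizing norm, so we study that closure.

For polynomials the corresponding question is classical. Hilbert listed the degrees and dimensions in which every nonnegative form is an SoS, and Blekherman, Smith, and Velasco [3] extended his list to varieties. When the degree is unrestricted, SoS polynomials are dense in several senses, cf. Berg, Christensen, and Ressel [2], Lasserre and Netzer [10], and Henrion [6]. In particular, Lasserre [9] proved that for every nonnegative polynomial $f$ and every $\varepsilon>0$,

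$$f+\varepsilon\sum_{k=0}^N\frac1{k!}\sum_{j=1}^d x_j^{2k}$$

is an SoS once $N$ is large. Klep, Magron, and Schötz [7] give degree bounds for perturbations of this kind.

For kernels, Marteau-Ferey, Bach, and Rudi [11] showed that universality gives density in the supremum norm. They also pointed out that the representer theorem of [1] is incorrect, and we do not use it. Uniform density gives no control of the penalty. Rudi, Marteau-Ferey, and Bach [15] obtain exact SoS representations for Sobolev kernels, under extra smoothness and a nondegeneracy condition at the zeros. Neither result tells us for which kernels the SoS problem has the same value as the problem constrained by $f\ge0$.

We answer this question for two families of kernels. For universal isotropic kernels on compact sets with interior, $d\ge2$, the criterion is a logarithmic integral (Section 2.3). No regularity of the spectral measure is assumed. For isotropic kernels with a spectral density on $\mathbb R^d$, $d\ge3$, the criterion depends only on the support of that measure (Section 2.4). For entire dot-product kernels with positive coefficients on $\mathbb R^d$, $d\ge2$, it is again a logarithmic integral (Section 2.5). This integral also decides which such coefficients can replace $1/k!$ in Lasserre's theorem. We then show that the first criterion separates two statistical behaviours (Section 3) and work through examples (Section 4).

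Several ingredients are borrowed. Rudin [16] used Hilbert's theorem to obtain non-extendable positive-definite functions on cubes, which is the precedent for our band-limited case. The rescaling of Motzkin's polynomial follows Bony et al. [4] and Scheiderer [18]. Sufficiency in Section 2.5 follows Lasserre's use of Nussbaum's theorem [12]; our contribution there is necessity and the passage to the whole RKHS. The relevance of unique continuation to kernel methods is discussed by Vazquez and Bect [21].

## 2 Exactness of Kernel SoS

### 2.1 Losses, Kernels, and Cones

Let $K$ be a continuous kernel on a closed set $\mathcal X\subset\mathbb R^d$, with RKHS $\mathcal H$ and feature map $\phi(x)=K(\cdot,x)$. Let $\mathcal H'$ be the RKHS of $K^2$. It consists of the functions $f_Q(x)=\langle\phi(x),Q\phi(x)\rangle$, with $Q$ symmetric and Hilbert–Schmidt. The norm of $f$ is the least Hilbert–Schmidt norm of such a $Q$ [20, Theorem 4.21]. In particular, $\|g_1g_2\|_{\mathcal H'}\le\|g_1\|_{\mathcal H}\|g_2\|_{\mathcal H}$. Define

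$$\mathcal S=\{f_Q: Q\succeq0\text{ Hilbert–Schmidt}\},\qquad \mathcal P=\{f\in\mathcal H':f\ge0\text{ on }\mathcal X\}.$$

We call $K$ **exact on $\mathcal X$** if the closure $\overline{\mathcal S}$ in $\mathcal H'$ equals $\mathcal P$. Finite sums of squares from any dense subspace of $\mathcal H$ are dense in $\overline{\mathcal S}$.

Given data $(X_i,Y_i)_{i=1}^n$, a finite nonnegative loss $l$ that is convex in its last argument, and $\lambda>0$, let

$$J(f)=\frac1n\sum_{i=1}^n l(X_i,Y_i,f(X_i))+\lambda\|f\|_{\mathcal H'}^2.$$

This functional is continuous and strongly convex. Every minimizing sequence in $\mathcal S$ therefore converges to the unique minimizer $\hat f$ over $\overline{\mathcal S}$, which we call the SoS estimator.

**Proposition 1.** *If $K$ is exact, then $\inf_{\mathcal S}J=\min_{\mathcal P}J$ for every such $J$. Conversely, if this equality holds for the squared loss, all datasets, and all $\lambda>0$, then $K$ is exact.*

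*Proof.* The first claim follows from continuity. For the converse, take $f\in\mathcal P$, a dense sequence $(X_i)$, labels $Y_i=f(X_i)$, and $\lambda=n^{-2}$. Since $J(\hat f_n)\le J(f)$, we have $\|\hat f_n\|_{\mathcal H'}\le\|f\|_{\mathcal H'}$ and $\hat f_n(X_i)\to f(X_i)$ for each $i$. So $\hat f_n\to f$ weakly, and the closed convex set $\overline{\mathcal S}$ contains $f$. □

Call a continuous linear functional $\Lambda$ on $\mathcal H'$ *square-positive* if $\Lambda(g^2)\ge0$ for all $g\in\mathcal H$. By the Hahn–Banach theorem, $K$ is exact if and only if every square-positive functional is nonnegative on $\mathcal P$.

**Lemma 2.** *Let $\Lambda$ be a continuous linear functional on $\mathcal H'$ and $\mu$ a positive Borel measure on $\mathcal X$. If $\Lambda(g^2)=\int g^2d\mu$ on a dense subspace of $\mathcal H$, then $\Lambda(f)=\int f\,d\mu$ for all $f\in\mathcal H'$.*

*Proof.* Let $g_n\to g$ in $\mathcal H$, with $g_n$ in the subspace. Then $g_n\to g$ pointwise, and $\int(g_n-g_m)^2d\mu\le\|\Lambda\|\|g_n-g_m\|_{\mathcal H}^2$. Thus $g_n\to g$ in $L^2(\mu)$, and the identity holds for $g$.

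By the spectral theorem, any $f\in\mathcal H'$ equals $\sum_jt_jg_j^2$ with $(g_j)$ orthonormal and $t\in\ell^2$. The sums over positive and over negative $t_j$ converge separately in $\mathcal H'$. Apply monotone convergence to each. □

The next lemma is the form in which Hilbert's obstruction will appear. Motzkin's polynomial $M=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$ is nonnegative and is not an SoS, cf. Reznick [13]. Put $M_\delta(x)=\delta^6M(x/\delta)$, whose coefficients are bounded for $0<\delta<1$. The *spectrum* of a function is the support of its distributional Fourier transform. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 3.** *Let $d\ge2$, and let $\psi$ be real and smooth with $\psi(0)\ne0$. There is no family $G_\delta:\mathbb R^d\to\mathbb R^{N(\delta)}$, $0<\delta<1$, that is uniformly bounded in Euclidean norm, has spectra in a fixed ball, and satisfies $\big||G_\delta|^2-\psi^2M_\delta\big|\le C\delta^7$ on the unit ball.*

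*Proof.* Such a family is reproduced by convolution with one fixed Schwartz function. Hence the fourth derivatives of $G_\delta/\psi$ are bounded near $0$, uniformly in $\delta$. By Taylor's theorem, $\delta^{-3}(G_\delta/\psi)(\delta z)=P_\delta(z)+O(\delta)$ for $|z|\le1$, where $P_\delta$ is a vector of cubic polynomials. The squared norm of the left-hand side is $M(z)+O(\delta)$. So $|P_\delta|^2\to M$ uniformly on the unit ball. The cone of sums of squares of cubics is closed, which is a contradiction. □

### 2.2 Spectral Measures and Weights

Write $e_\xi(x)=e^{i\xi\cdot x}$, and normalize the Fourier transform by $u=\int\hat u(\xi)e_\xi\,d\xi$. A continuous shift-invariant kernel with $K(x,x)=1$ has the form $K(x,y)=\int e_\xi(x-y)\,d\rho(\xi)$, where $\rho$ is a symmetric probability measure. It is *isotropic* if $\rho$ is rotation invariant. It is *universal* if $\mathcal H$ is dense in the continuous functions on every compact set. This holds whenever $\rho$ has a density.

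The spectral measure of $K^2$ is $\rho'=\rho*\rho$. After complexification, $\mathcal H(\mathbb R^d)$ consists of the functions $g=\int a\,e_\xi\,d\rho$, with norm $\|a\|_{L^2(\rho)}$. Similarly, $\mathcal H'(\mathbb R^d)$ consists of the functions $f=\int b\,e_\xi\,d\rho'$, with norm $\|b\|_{L^2(\rho')}$. The spaces on $\mathcal X$ consist of restrictions, with the quotient norms.

A continuous functional on $\mathcal H'(\mathbb R^d)$ has a *symbol* $h\in L^2(\rho')$, defined by $\Lambda(f)=\int bh\,d\rho'$. Evaluation at $x$ has symbol $e^{i\xi\cdot x}$. We have

$$\Lambda(|g|^2)=\iint h(\xi-\eta)\,a(\xi)\overline{a(\eta)}\,d\rho(\xi)\,d\rho(\eta),\tag{1}$$

because this holds for evaluations and both sides are continuous in $h$. For square-positive $\Lambda$, the quantity (1) is nonnegative.

A *weight* is a nondecreasing function $w:[0,\infty)\to[1,\infty)$. Call it *small* if $\int_1^\infty r^{-2}\log w(r)\,dr<\infty$, and *large* otherwise. We use two classical theorems, cf. Koosis [8, Chapters IV and VII].

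**(F1) Paley–Wiener, Ingham.** *If $w$ is small, then every ball centred at $0$ supports an even continuous probability density $\varphi$ with $|\hat\varphi(\xi)|\le C/w(|\xi|)$.*

To construct it, first multiply $w$ by $(1+r)^{d+1}$. The numbers $r_j=\inf\{r\ge1:w(r)\ge e^j\}$ satisfy $\sum 1/r_j<\infty$. Convolve the uniform densities on the cubes $(e\sqrt d/r_j)[-1,1]^d$ for $j\ge j_0$, with $j_0$ large. The $j$th characteristic function has modulus at most $1/e$ when $|\xi|\ge r_j$.

**(F2) Levinson, Beurling.** *Let $w$ be large and let $\mu$ be a complex measure with $\int w(|\xi|)\,d|\mu|<\infty$. If $\int e_\xi\,d\mu(\xi)$ vanishes on a ball, then it vanishes identically.*

The case $d>1$ follows from the case $d=1$ by restricting to lines through the centre of the ball.

### 2.3 Isotropic Kernels on a Compact Set

**Assumption A.** The kernel $K$ is continuous, isotropic, and universal, with $K(x,x)=1$. Either $d\ge2$, or $d=1$ and $\rho$ has a density that is nonincreasing in $|\xi|$.

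Let $q(r)$ be the density at $|\xi|=r$ of the absolutely continuous part of $\rho'$, and define

$$I(K)=\int_1^\infty\frac{\log q(r)}{r^2}\,dr\in[-\infty,\infty).$$

Facts (F1) and (F2) need monotone weights, whereas $\rho$ may be singular or lacunary. We first show that isotropy makes $\rho*\rho$ regular enough for one of them to apply.

**Lemma 4.** *Under Assumption A, if $I(K)>-\infty$ there is a small weight $w$ with*

$$\rho'\ge w(|\xi|)^{-1}d\xi.\tag{2}$$

*If $I(K)=-\infty$ there is a large weight $w$ with*

$$\int w(|\xi|)(1+|\xi|)^{-d-1}d\rho'(\xi)<\infty.\tag{3}$$

*Proof.* Inequality (2) with small $w$ gives $I(K)>-\infty$. Under (3), the function $v(r)=q(r)w(r)r^{-2}$ is integrable on $[1,\infty)$, and $\log q\le v+2\log r-\log w$. So (3) with large $w$ gives $I(K)=-\infty$. It is therefore enough to show that one of the two alternatives holds.

If $\rho$ has bounded support, (3) holds with $w(r)=e^r$. Assume the support is unbounded. For $d=1$, the density $q$ is positive and nonincreasing, and $w=\max(1,1/q)$ satisfies both (2) and (3).

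Let $d\ge2$, and set

$$m_k=\rho\{k\le|\xi|<k+1\},\qquad T(r)=\sum_{k\ge\max(r,1)}k^{1-d}m_k^2\in(0,1].$$

(Lower Bound) Let $\xi,\eta$ be independent and uniform on spheres of radii $s,t>0$. The cosine $u$ of their angle has density proportional to $(1-u^2)^{(d-3)/2}$. Hence $z=|\xi+\eta|$ has density

$$c_d\,\frac z{st}\left[\frac{z^2-(s-t)^2}{st}\cdot\frac{(s+t)^2-z^2}{4st}\right]^{(d-3)/2},\qquad |s-t|<z<s+t.\tag{4}$$

Suppose that $s,t\in[k,k+1)$, $k\ge\max(z,1)$, and $|s-t|\le z/2$. The bracket is then comparable to $z^2/k^2$, so the Lebesgue density of $\xi+\eta$ at radius $z$ is at least $cz^{-1}k^{1-d}$. Split $[k,k+1)$ into $\lceil2/z\rceil$ equal intervals. By the Cauchy–Schwarz inequality, pairs with such radii have $\rho\otimes\rho$-mass at least $m_k^2z/(z+2)$. Summing over $k$ gives

$$q(z)\ge c\,T(z)/(1+z)\quad\text{for almost every }z>0.\tag{5}$$

(Upper Bound) Let $r\ge4$, and consider pairs with $r\le|\xi+\eta|\le2r$. The larger of $|\xi|,|\eta|$ is at least $r/2$. Pairs for which it is below $6r$ have mass at most

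$$2\sum_{r/4\le k\le6r}m_k\le Cr^{d/2}T(r/4)^{1/2}.$$

The other pairs lie in shells with indices $k,l\ge3r$ and $|k-l|\le2r+1$, so $k$ and $l$ are comparable. A ball of radius $2r$ covers a fraction at most $C(r/s)^{d-1}$ of a sphere of radius $s$. The mass of these pairs is thus at most

$$Cr^{d-1}\sum_{k,l\ge3r,\ |k-l|\le2r+1}m_km_l(kl)^{(1-d)/2}\le Cr^dT(r).$$

Since $T\le1$ is nonincreasing, we obtain

$$\rho'\{r\le|\xi|\le2r\}\le Cr^dT(r/4)^{1/2}.\tag{6}$$

If the weight $1/T$ is small, (5) gives (2) with $w(r)=C(1+r)/T(r)$. If it is large, summing (6) over dyadic $r$ gives (3) with $w(r)=T(r/8)^{-1/2}$. □

**Theorem 5 (Compact Domains).** *Let $K$ satisfy Assumption A.*

*(a) If $I(K)>-\infty$, then $K$ is exact on every compact set.*

*(b) If $I(K)=-\infty$, then $K$ is exact on no compact set $\mathcal X$ with nonempty interior. On such a set, every $f\in\mathcal H'$ has a unique extension in $\mathcal H'(\mathbb R^d)$, and the extension of every $f\in\overline{\mathcal S}$ is nonnegative on $\mathbb R^d$.*

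*Proof.* For (a), let $\mathcal X$ be compact and let $\Lambda$ be square-positive on $\mathcal H'(\mathcal X)$. We view $\Lambda$ as a functional on $\mathcal H'(\mathbb R^d)$ that depends only on restrictions to $\mathcal X$, and show that it is a positive measure on $\mathcal X$.

(Cutoff Functions) Take a small weight satisfying (2). Then

$$\|f\|_{\mathcal H'}^2\le\int|\hat f(\xi)|^2w(|\xi|)\,d\xi,\tag{7}$$

and $f\in\mathcal H'$ whenever the right-hand side is finite. Put $w_j(\xi)=\big((1+|\xi|)\,w(j|\xi|)\big)^j$. These are small weights as functions of $|\xi|$, and

$$w_j(\xi+\eta)\le w_{2j}(\xi)\,w_{2j}(\eta).$$

If $R_j\to\infty$ fast enough, $\prod_{j:R_j\le|\xi|}w_j(\xi)$ is also small. By (F1), there are nonnegative bumps $\varphi$ with arbitrarily small support such that $\hat\varphi w_j$ is bounded for every $j$. They and their translates belong to $\mathcal H'$.

Convolve one such bump with the indicator of a large ball. This gives a real compactly supported $\chi$ that equals $1$ on $\mathcal X$ and has the same Fourier decay. By (7) and dominated convergence, $\xi\mapsto\chi e_\xi$ is continuous into $\mathcal H'$, with norm at most $Cw_2(\xi)$.

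(A Continuous Symbol) Define the continuous function $h(\xi)=\Lambda(\chi e_\xi)$. The functional $\Lambda$ is a norm limit of finite combinations $\Lambda_n$ of evaluations on $\mathcal X$. Their symbols are $\Lambda_n(\chi e_\xi)$. These converge pointwise to $h$, and in $L^2(\rho')$ to the symbol of $\Lambda$. So $h$ is that symbol. Concentrating $a$ near finitely many points in (1) gives

$$\sum_{i,j}c_i\overline{c_j}\,h(\xi_i-\xi_j)\ge0\tag{8}$$

whenever all $\xi_i$ lie in $\operatorname{supp}\rho$.

(Positivity at All Frequencies) Let $\mathcal A$ be the Banach space with norm $\|u\|_{\mathcal A}=\int|\hat u|\,w_4$. For $u,v\in\mathcal A$, the identity

$$\chi u\bar v=\iint\hat u(\xi)\overline{\hat v(\eta)}\,\chi e_{\xi-\eta}\,d\xi\,d\eta$$

gives $\|\chi u\bar v\|_{\mathcal H'}\le C\|u\|_{\mathcal A}\|v\|_{\mathcal A}$. So $u\mapsto\Lambda(\chi|u|^2)$ is continuous on $\mathcal A$. At $u=\chi\sum_ic_ie_{\xi_i}$ it equals the sum in (8). To extend (8) to arbitrary frequencies, it suffices to show that every $\chi e_\xi$ lies in the closed span of $\{\chi e_\eta:\eta\in\operatorname{supp}\rho\}$ in $\mathcal A$.

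Let $\Gamma\in\mathcal A^*$ annihilate this span. The map $\xi\mapsto\chi e_\xi$ is continuous into $\mathcal A$, with norm at most $Cw_8(\xi)$. Thus $F(\xi)=\Gamma(\chi e_\xi)$ is continuous, is $O(w_8)$, and vanishes on $\operatorname{supp}\rho$. For a bump $\varphi$ as above, put

$$G(y)=\Gamma\big(\chi\,\varphi(\cdot-y)\big)=\int\hat\varphi(\xi)F(\xi)e^{-i\xi\cdot y}\,d\xi.$$

The first expression shows that $G$ has compact support, and the second that it is continuous. Fourier inversion gives $\int Ge_\xi=(2\pi)^d\hat\varphi(\xi)F(\xi)$, which vanishes on $\operatorname{supp}\rho$. Hence $\int Gg=0$ for all $g\in\mathcal H(\mathbb R^d)$, and universality forces $G=0$. The analytic function $\hat\varphi$ is nonzero on a dense set, so $F=0$. The Hahn–Banach theorem gives the claim.

(The Measure) By Bochner's theorem, $h(\xi)=\int e^{i\xi\cdot x}d\mu(x)$ for a finite positive measure $\mu$. By Fubini's theorem, $\Lambda(f)=\int f\,d\mu$ on $\mathcal H'(\mathbb R^d)$. Since $\Lambda$ vanishes on all the nonnegative bumps supported outside $\mathcal X$, the measure is supported in $\mathcal X$. So $\Lambda\ge0$ on $\mathcal P$, which proves (a).

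(Unique Continuation) For (b), take a large weight satisfying (3). Suppose $f=\int b\,e_\xi\,d\rho'$ vanishes on $\mathcal X$. For every smooth $\varphi$ supported close enough to $0$, the function $f*\varphi$ vanishes on a ball. The Cauchy–Schwarz inequality and (3) give $\int w(|\xi|)^{1/2}|b\hat\varphi|\,d\rho'<\infty$. By (F2), $f*\varphi=0$, and hence $f=0$.

Restriction from $\mathcal H'(\mathbb R^d)$ to $\mathcal X$ is therefore injective, and so isometric. Squares extend to squares, and evaluation at any point of $\mathbb R^d$ is continuous. Thus elements of $\overline{\mathcal S}$ have nonnegative extensions.

Finally, take $y\notin\mathcal X$. Universality on $\mathcal X\cup\{y\}$ gives $g_1,g_2\in\mathcal H(\mathbb R^d)$ whose product is positive on $\mathcal X$ and negative at $y$. This product belongs to $\mathcal P\setminus\overline{\mathcal S}$. □

### 2.4 Shift-Invariant Kernels on the Whole Space

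On $\mathbb R^d$ the criterion is different. For isotropic $\rho$, let $E=\{|\xi|:\xi\in\operatorname{supp}\rho\}$. We say that $\rho$ has *recurring gaps* if there are $\ell,\gamma>0$ such that every interval of length $\ell$ in $[0,\infty)$ contains an interval of length $\gamma$ disjoint from $E$. This includes the case of bounded support.

**Theorem 6 (Whole Space).** *Let $K$ be shift invariant with spectral measure $\rho=p(\xi)\,d\xi$.*

*(a) If $p>0$ almost everywhere, then $K$ is exact on $\mathbb R^d$, for any $d\ge1$.*

*(b) If $K$ is isotropic and $d\ge3$, then $K$ is exact on $\mathbb R^d$ if and only if $\rho$ does not have recurring gaps. Necessity also holds for $d=2$.*

*Proof.* We treat (a) and the sufficiency in (b) together. In both cases $p*p$ is bounded below on every ball. In (a), it dominates the positive continuous function $\min(p,1)*\min(p,1)$. In (b), this follows from (5). So the symbol $h$ of a square-positive $\Lambda$ is locally square integrable. We claim that

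$$\iint h(\xi-\eta)\,u(\xi)\overline{u(\eta)}\,d\xi\,d\eta\ge0\qquad\text{for all }u\in C_c^\infty(\mathbb R^d).\tag{9}$$

(Positive Density) The form in (9) is continuous on $L^2$ of any ball. By (1), it is nonnegative on bounded functions supported in the part of the ball where $p\ge1/N$. In case (a), these functions are dense as $N$ varies. This proves (9).

(No Recurring Gaps) The left-hand side of (9) is $\int hk$, where $k(\zeta)=\int u(\zeta+\eta)\overline{u(\eta)}\,d\eta$. The function $k$ is compactly supported and is a positive mixture of characters. Thus $hk$ is the symbol of a positive mixture of translates of $\Lambda$, which is square-positive. Its average $h_0$ over rotations is also the symbol of a square-positive functional. It is radial, square integrable, and compactly supported, and we must show that $\int h_0\ge0$.

Take $a$ radial in (1) and use (4). After multiplication by $(st)^{(d-1)/2}$, the resulting kernel in the radii is a positive constant times

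$$B(s,t)=\int_{|s-t|}^{s+t}h_0(z)\,z\left[\big(z^2-(s-t)^2\big)\,\frac{(s+t)^2-z^2}{4st}\right]^{(d-3)/2}dz.$$

For $d\ge3$, the integrand is bounded by $|h_0(z)|z^{d-2}$. This is integrable by the Cauchy–Schwarz inequality, since $z^{d-3}$ is integrable near $0$. So $B$ is continuous on $(0,\infty)^2$, and (1) makes it a positive semidefinite kernel on $E\setminus\{0\}$.

Since there are no recurring gaps, for each $N$ some interval of length $N$ contains no gap of length $1/N$. Its midpoint $R_N$ tends to infinity, and $\operatorname{dist}(R_N+\tau,E)\to0$ for each $\tau\in\mathbb R$. When $s,t\to\infty$ and $s-t\to\tau$, dominated convergence gives

$$B(s,t)\to A(\tau)=\int_{|\tau|}^\infty h_0(z)\,z\,(z^2-\tau^2)^{(d-3)/2}\,dz.$$

Hence $A$ is positive definite on $\mathbb R$. It is continuous and compactly supported, so

$$0\le\int_{\mathbb R}A(\tau)\,d\tau=c\int_0^\infty h_0(z)\,z^{d-1}\,dz.$$

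This proves (9) in case (b).

(The Measure) The Bochner–Schwartz theorem [5, Chapter II] says that, under (9), there is a positive tempered measure $\mu$ for which the form in (9) equals $\int|\check u|^2d\mu$, where $\check u=\int u\,e_\xi\,d\xi$. This identity extends to compactly supported $u\in L^2$. Indeed, smooth approximations of $u$ with a common compact support have transforms that converge pointwise and are Cauchy in $L^2(\mu)$.

Now take $u=ap$, with $a$ bounded and supported where $|\xi|$ and $p(\xi)$ are bounded. By (1), we get $\Lambda(g^2)=\int g^2d\mu$ on a dense subspace of $\mathcal H$. Lemma 2 gives exactness.

(Necessity, Bounded Spectrum) Let $d\ge2$. The function $\min(p,1)*\min(p,1)$ is continuous and positive at $0$. If $\psi$ is a real Schwartz function with $\psi(0)=1$ and spectrum in a small enough ball, then $\psi^2M_\delta\in\mathcal P$. Exactness would give a finite vector $G_\delta$ of functions in $\mathcal H$ with

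$$\big\||G_\delta|^2-\psi^2M_\delta\big\|_{\mathcal H'}\le\delta^7.$$

This norm dominates the supremum norm, so Lemma 3 is contradicted.

(Necessity, Unbounded Spectrum) Suppose there are recurring gaps. Choose a real Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in the ball of radius $\gamma/4$. For $g\in\mathcal H$, the transform of $u=\psi g\in L^2$ vanishes on

$$Z=\{\xi:\operatorname{dist}(|\xi|,E)>\gamma/4\}.$$

Every cube of a sufficiently large fixed side contains an open ball of radius $\gamma/4$ inside $Z$. Poincaré's inequality on a tiling by these cubes gives

$$\|F\|_2\le C\big(\|F\|_{L^2(Z)}+\|\nabla F\|_2\big).$$

Write $u=u_1+u_2$ with $u_1=u\mathbf 1_{|x|\le\delta}$, and take $F=\hat u_1$. Then $F=-\hat u_2$ on $Z$, and $\|\nabla F\|_2\le\delta\|F\|_2$. Fixing $\delta=1/(2C)$ yields $\|u_1\|_2\le2C\|u_2\|_2$. Therefore

$$\Lambda(f)=4C^2\int_{|x|>\delta}\psi^2f-\int_{|x|\le\delta}\psi^2f$$

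is square-positive. The functions $f_N(x)=N^d\psi(Nx)^2$ have bounded, compactly supported transforms, so they lie in $\mathcal P$ by (5). But $\Lambda(f_N)\to-\int\psi^2<0$. □

### 2.5 Dot-Product Kernels

Let $\kappa(t)=\sum_{k\ge0}a_kt^k$ be entire, with all $a_k>0$, and let $K(x,y)=\kappa(x\cdot y)$. The monomials form an orthogonal basis of $\mathcal H$, and $\|x_j^k\|_{\mathcal H}^2=1/a_k$. Define

$$\Theta_N(x)=\sum_{k=0}^Na_k\sum_{j=1}^dx_j^{2k}.$$

**Theorem 7 (Dot-Product Kernels).** *For such $\kappa$ and $d\ge2$, the following are equivalent.*

*(i) $\int_1^\infty r^{-2}\log\kappa(r^2)\,dr=\infty$.*

*(ii) $K$ is exact on $\mathbb R^d$.*

*(iii) For every polynomial $f\ge0$ on $\mathbb R^d$ and every $\varepsilon>0$, there is an $N$ such that $f+\varepsilon\Theta_N$ is a sum of squares of polynomials.*

*Proof.* (Moments) Assume (i). Let $\Lambda$ be a linear functional on polynomials that is nonnegative on squares and satisfies

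$$\Lambda(x_j^{2k})\le C/a_k\qquad\text{for all }j,k.\tag{10}$$

We show that $\Lambda$ is integration against a positive measure. By Nussbaum's theorem [12], cf. [19, Chapter 14], it suffices that $s_k=\Lambda(x_j^{2k})$ satisfy $\sum_{k\ge1}s_k^{-1/(2k)}=\infty$ for each $j$.

The Cauchy–Schwarz inequality gives $s_k^2\le s_{k-1}s_{k+1}$. If one term vanishes, all later terms vanish and the condition holds. Otherwise the sequence is positive and log-convex. By the Denjoy–Carleman theorem [17, Theorem 19.11], the condition is then equivalent to

$$\int_1^\infty r^{-2}\log\sup_k\frac{r^{2k}}{s_k}\,dr=\infty.$$

This follows from (i), because $\kappa(r^2/2)\le2\sup_ka_kr^{2k}\le2C\sup_kr^{2k}/s_k$.

(Sufficiency) A square-positive functional on $\mathcal H'$ satisfies (10), since $\|x_j^{2k}\|_{\mathcal H'}\le1/a_k$. It is therefore given by a positive measure on polynomials, and Lemma 2 proves (ii).

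For (iii), let $U$ be the convex set of polynomials $u$ such that $u+\Theta_N$ is an SoS for some $N$. By Hurwitz's SoS form of the arithmetic–geometric mean inequality [13], the polynomials $1+\sum_jx_j^{2k}\pm x^\alpha$ are SoS when $|\alpha|\le2k$. So $U$ is absorbing. If $f/\varepsilon\notin U$, the Hahn–Banach theorem applied to the gauge of $U$ gives a linear functional with $\Lambda\ge-1$ on $U$ and $\Lambda(f/\varepsilon)\le-1$.

The set $U$ contains the SoS cone and every $-a_kx_j^{2k}$. Hence $\Lambda$ is nonnegative on squares and satisfies (10). It is thus given by a positive measure, which contradicts $\Lambda(f)<0$.

(Necessity) Assume (ii) or (iii). Either one gives, for $0<\delta<1$, a finite vector $P_\delta$ of polynomials with

$$\big||P_\delta(x)|^2-M_\delta(x)\big|\le d\,\delta^7\kappa(|x|^2)\qquad(x\in\mathbb R^d).$$

Under (ii) this uses $|f(x)|\le\|f\|_{\mathcal H'}\kappa(|x|^2)$, and under (iii) it uses $\Theta_N(x)\le d\,\kappa(|x|^2)$. In particular, $|P_\delta(x)|^2\le C\kappa(|x|^2)$ uniformly in $\delta$.

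If (i) fails, the weight $\max(1,\kappa(r^2))$ is small. Apply (F1) to it and put $\psi=\hat\varphi$. Then $\psi$ is real, has bounded spectrum, and is nonzero at $0$. The maps $G_\delta=\psi P_\delta$ are uniformly bounded. Multiplication by a polynomial does not enlarge the spectrum, so this family contradicts Lemma 3. □

## 3 Learning Rates

We now use the squared loss and let $\mathcal X$ be the closed unit ball. The $L^2$ norm refers to the uniform distribution. Let $\Sigma$ be the associated covariance operator on $\mathcal H'$, and put $\mathcal N(\lambda)=\operatorname{tr}\,\Sigma(\Sigma+\lambda)^{-1}$.

**Theorem 8.** *Let $K$ satisfy Assumption A, and let $\hat f$ be the SoS estimator.*

*(a) Suppose $I(K)>-\infty$. Let the data be i.i.d., with $X$ uniform, $\mathbb E[Y|X]=f^*(X)$ for some $f^*\in\mathcal P$, and $\operatorname{Var}(Y|X)\le\sigma^2$. There is an absolute constant $C$ such that, for $0<\delta<1/2$ and $\lambda\ge Cn^{-1}\log(n/\delta)$, with probability at least $1-2\delta$,*

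$$\|\hat f-f^*\|_{L^2}^2\le\frac2\delta\left(\lambda\|f^*\|_{\mathcal H'}^2+\frac{\sigma^2\mathcal N(\lambda)}n\right).$$

*(b) Suppose $I(K)=-\infty$ and $K$ is infinitely differentiable. There is an $f^*\in\mathcal P$ such that, for all $\beta,B>0$, some $c>0$ satisfies*

$$\|\hat f-f^*\|_{L^2}^2\ge c\,\lambda^\beta$$

*for every $\lambda\in(0,1]$ and every dataset with $|Y_i|\le B$.*

*Proof.* (Upper Bound) By Theorem 5, $f^*\in\overline{\mathcal S}$. The rest is the standard analysis of ridge regression. Let $\hat\Sigma$ be the empirical covariance operator, $\tilde f$ the unconstrained minimizer of $J$, and $\|u\|_*^2=\langle u,(\hat\Sigma+\lambda)u\rangle$. Then $\hat f$ is the projection of $\tilde f$ onto $\overline{\mathcal S}$ in this norm, so $\|\hat f-f^*\|_*\le\|\tilde f-f^*\|_*$. Also,

$$\tilde f-f^*=(\hat\Sigma+\lambda)^{-1}\Big(\frac1n\sum_i\big(Y_i-f^*(X_i)\big)K^2(\cdot,X_i)-\lambda f^*\Big).$$

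Taking expectations, and using the concavity of $\hat\Sigma\mapsto\operatorname{tr}\,\hat\Sigma(\hat\Sigma+\lambda)^{-1}$, gives

$$\mathbb E\|\tilde f-f^*\|_*^2\le\lambda\|f^*\|_{\mathcal H'}^2+\sigma^2\mathcal N(\lambda)/n.$$

For features of norm at most one and $\lambda$ in the stated range, $\Sigma\preceq2(\hat\Sigma+\lambda)$ with probability at least $1-\delta$, cf. Rudi, Canas, and Rosasco [14]. Markov's inequality finishes the proof.

(Lower Bound) Approximate $1$ and $x_1$ uniformly on a larger ball by elements of $\mathcal H(\mathbb R^d)$, and convolve with a fixed even smooth mollifier. This gives $g_0,g_1\in\mathcal H(\mathbb R^d)$ that are as close as we wish to $1$ and $x_1$ in $C^1(\mathcal X)$. Put

$$t=\max_{\mathcal X}g_1/g_0,\qquad f^*=g_0(tg_0-g_1).$$

Then $f^*\in\mathcal P$. At a maximizer $x_0$ we have $f^*(x_0)=0$ and $\nabla f^*(x_0)\ne0$.

Since $J(\hat f)\le J(0)$, the function $u=\hat f-f^*$ has norm at most $R=(B+\|f^*\|_{\mathcal H'})/\sqrt\lambda$. By Theorem 5(b), the extension of $\hat f$ is nonnegative everywhere. Hence $\sup_{|x-x_0|\le r}u(x)\ge cr$ for all $r$ below a threshold that depends only on $f^*$.

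Fix $k\ge2$. Smoothness of $K$ bounds the $k$th derivatives of $u$ on $\mathbb R^d$ by $C_kR$. On the ball $|x-x_0|\le r$, the function $u$ is therefore within $C_kRr^k$ of a polynomial of degree less than $k$. The intersection of this ball with $\mathcal X$ contains a ball of radius $r/2$. Equivalence of norms on polynomials gives

$$cr\le C_k\big(r^{-d/2}\|u\|_{L^2}+Rr^k\big).$$

Choose $r=c_kR^{-1/(k-1)}$ with $c_k$ small. We obtain $\|u\|_{L^2}^2\ge c'_kR^{-(d+2)/(k-1)}$, and the claim follows by taking $k$ large. □

The minimizer of $J$ over $\mathcal P$ satisfies the bound in (a) whatever the value of $I(K)$, by the same proof. The slow rate in (b) is thus caused by the SoS constraint. It persists with noiseless labels, and it rules out every polynomial rate in $n$ when $\lambda$ decays at most polynomially. It does not rule out such rates for faster decay of $\lambda$, or for kernels that change with $n$.

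## 4 Illustrations

If $\rho$ has a density $p(|\xi|)$ with $p$ nonincreasing, then $c\,p(r+1)\le q(r)\le2p(r/2)$. The criterion of Theorem 5 can then be read from $p$. Theorems 5 and 6 give the following table for $d\ge2$.

| Kernel | Exact on compact sets with interior | Exact on $\mathbb R^d$ |
|---|---|---|
| Matérn, including Laplace | yes | yes |
| $p(r)\propto\exp\big(-r/\log^\gamma(e^\gamma+r)\big)$, $\gamma>1$ | yes | yes |
| The same density, $0<\gamma\le1$ | no | yes |
| Gaussian, inverse multiquadric | no | yes |
| Isotropic and band-limited, with a spectral density | no | no |

The kernels in the second and third rows are all infinitely differentiable and not analytic. The threshold is therefore not analyticity.

For the Matérn density $p(r)\propto(1+r^2)^{-s}$, $s>d/2$, the space $\mathcal H'$ is the Sobolev space $H^s$, and $\mathcal N(\lambda)=O(\lambda^{-d/(2s)})$ on the ball. With $\lambda=n^{-2s/(2s+d)}$, Theorem 8(a) gives squared error of order $n^{-2s/(2s+d)}$ in probability. This is the usual minimax rate. It holds for every nonnegative $f^*\in H^s$, with no condition on its zeros.

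For the Gaussian kernel, Theorems 5(b) and 6(a) identify the estimator completely. On a compact set with interior, $\overline{\mathcal S}$ consists precisely of the functions whose extension is nonnegative on all of $\mathbb R^d$. The estimator thus imposes positivity outside the domain as well, and Theorem 8(b) shows the cost. Adding any positive multiple of a Laplace kernel restores exactness, since $q$ then has a polynomial lower bound.

Finally, take $a_k=(k!)^{-\gamma}$ with $\gamma>0$. Then $\log\kappa(r^2)$ is of order $r^{2/\gamma}$. By Theorem 7, in dimension at least two, Lasserre's theorem holds with these coefficients if and only if $\gamma\le2$.

## 5 Future Work

Our criteria do not cover general anisotropic kernels. On $\mathbb R^d$, that case is related to deciding which sets of frequencies have the extension property for positive-definite functions. Our proof of sufficiency in Theorem 6(b) also needs $d\ge3$, and we have not determined the criterion in the plane. Lastly, exactness is a statement about a closure and does not supply a finite algorithm. It would be useful to bound, in terms of the kernel, the size of a semidefinite program that comes within a given tolerance of the optimal value.
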